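# The Non-IID Error Floor of Federated Learning With Tullock Rewards: A Minimax Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clients in federated learning (FL) with differential privacy are often paid through a Tullock contest, which divides a reward in proportion to contributions. Huang et al. add a discrimination rule that discounts each client's reward. Their convergence bound has a non-IID term that persists however long the server trains and however much it pays. We determine how far this term can be reduced. Suppose that losses are smooth and $\mu$-strongly convex, clients play the Nash equilibrium in each of $T$ iterations, and each unit cost lies in a public range of ratio $e^h$. The server may either know the costs and use discounts fixed by public attributes, or use arbitrary adaptive discounts and learn costs only from play. In a large population with common non-IID degree $\lambda$, every such server has worst-case excess loss $\Omega\big(\lambda^2/(\mu(T+T^2/h))\big)$. When clipping is inactive, a client rotation scheme attains this bound within an absolute constant, apart from an exponentially decaying term and a noise term that vanishes as the reward grows. Both bounds extend to unequal degrees. For fixed $h$ and adaptive discounts, we also show that $(1+o(1))\sqrt{Kh/2}$ iterations are necessary and sufficient to hear from all $K$ clients with high probability.**

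***Index Terms*—Federated learning, differential privacy, Tullock contest, discrimination rule, lower bound.**

## I. Introduction

Federated learning (FL) trains a shared model on data that remain with the clients, and differential privacy (DP) limits what their uploads reveal. Because training is costly, clients must be paid. A popular payment rule is the Tullock contest [2], in which clients compete for proportional shares of a fixed reward [3], [4], [5], [6].

Huang et al. [1] adapt this contest to clients with several heterogeneous attributes. Their discrimination rule discounts rewards according to the non-IID degree $\lambda_k$ and the privacy budget. Their accuracy loss [1, Eq. (15)] contains a term proportional to $(\sum_k p_k\lambda_k)^2$, where $p_k$ is client $k$'s equilibrium share. A larger reward suppresses sampling noise and privacy noise, but it leaves this term unchanged.

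The cause is economic. A client with share $p_k$ has a profit margin of exactly $p_k$, so many clients can participate together only if most of their discounted costs nearly coincide. The server never sees the data of the rest. We ask how much of the resulting error can be removed by better discrimination rules, client selection and aggregation. Three issues arise.

First, a lower bound must cover a server that changes the contest in every iteration and learns from each equilibrium.

Second, the obvious remedy is suboptimal. Two invited clients always both participate, so inviting random pairs gives an error of order $1/T$. It turns out that $T$ contests can deliver order $T^2$ representative clients.

Third, those clients arrive in order of cost, and cost may be correlated with data. The uploads of a single iteration are then biased.

We study two classes of servers: those with fixed discounts and exact cost knowledge, which include the scheme of [1], and those with adaptive discounts and unknown costs. Costs lie in public ranges of ratio $e^h$, losses are smooth and strongly convex, and clients play the equilibrium of each iteration. Our contributions are these:

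- *A lower bound for both classes:* In a large population, the worst-case excess loss is at least a constant times
$$\frac1\mu\min\Big\{\lambda_{\min}^2,\ \frac{\bar\lambda^2}{T+T^2/h}\Big\},$$
where $\lambda_{\min}$ and $\bar\lambda$ are the smallest and the mean non-IID degree. This holds for all rewards and privacy budgets.
- *A matching scheme:* With inactive clipping, one scheme that belongs to both classes attains this value within an absolute constant, up to an exponentially decaying term and a noise term that vanishes as the reward grows. The constant term of [1] thus becomes $O(1/T^2)$ for fixed $h$.
- *A sharp participation threshold:* For fixed $h$, a server with adaptive discounts needs $(1+o(1))\sqrt{Kh/2}$ iterations to hear from all $K$ clients with high probability. Slightly randomized discounts achieve this.

Section II sets up the model. Section III states the results, whose proofs are in the appendices. Section IV discusses their scope, Section V reviews earlier work, and Section VI concludes.

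## II. System Model

### A. Federated Learning With Differential Privacy

There are $K\ge2$ clients with weights $q_k>0$ that sum to one. The global loss is $F=\sum_kq_kF_k$, with minimizer $w^*\in\mathbb R^d$. The excess loss of a model is $\mathcal E(w)=F(w)-F(w^*)$.

*Assumption 1:* Each $F_k$ is $\mu$-strongly convex and $\rho$-smooth, and $\|\nabla F_k(w)-\nabla F(w)\|\le\lambda_k$ for all $w$, where $\lambda_k>0$.

We write $\lambda_{\min}=\min_k\lambda_k$ and $\bar\lambda=\sum_kq_k\lambda_k$. The training deadline allows at most $T\ge1$ global iterations. In each, the server broadcasts a model $w$, and every client with batchsize $B_k>0$ uploads a perturbed gradient $g_k(w)$. Only our upper bound on the loss uses the next assumption.

*Assumption 2:* The server knows a closed convex set $\mathcal W$ containing $w^*$ and the initial model $w^0$. For $w\in\mathcal W$, given the past, $g_k(w)$ has mean $\nabla F_k(w)$ and variance at most
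$$\frac{\psi^2}{B_k}+\frac{\zeta T^2}{B_k^2\epsilon_k^2}.$$

Here $\psi^2$ is the sample variance and $\epsilon_k$ is the privacy budget. The noise policy of [1, Eq. (8)] gives $\zeta=8dC^2\ln(1.25/\delta)$, provided that the clipping threshold $C$ is not exceeded on $\mathcal W$.

### B. Client Game

In each iteration, the server invites a set $\mathcal N$ of at least two clients and announces a reward $R>0$ and discounts $a_k\in(0,1]$. Client $k$ has unit cost $s_k$ and chooses a real $B_k\ge0$ to maximize
$$a_k\frac{B_k}{\sum_{j\in\mathcal N}B_j}R-s_kB_k .$$
Let $L_k=s_k/a_k$ and $x_+=\max\{x,0\}$. The game has a unique Nash equilibrium [7], [1, Eq. (19) and Thm. 3]. Its conversion rate $Y>0$, shares and batchsizes are determined by
$$p_k=(1-L_kY)_+,\qquad \sum_{k\in\mathcal N}p_k=1,\qquad B_k=p_kRY. \tag{1}$$
Following [1], clients play this equilibrium in every iteration. A client *participates* if $p_k>0$, and is *heard* if it participates at least once. By (1), removing clients cannot increase $Y$, and removing non-participants changes nothing.

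### C. Server's Schemes

The weights, non-IID degrees, privacy budgets and response times are public. So are cost estimates $\hat s_k>0$ and a precision $h>0$, with
$$s_k=\hat s_ke^{u_k},\qquad u_k\in[0,h].$$
For example, the range $s_k\in[0.1,1]$ used in [1] has $h=\ln10$. Estimates based on device type give a smaller $h$.

A *scheme* chooses each contest and broadcast from the earlier batchsizes and uploads, possibly at random. It finally outputs an arbitrary model $\hat w$.

*Definition 1:* A scheme is *admissible* if it belongs to one of two classes.

- *Fixed-discount schemes:* The discounts are a deterministic function of the public information and never change. All other decisions may also use the exact costs.
- *Adaptive-discount schemes:* The discounts may be personalized, random and history-dependent. The server is not told $u_1,\dots,u_K$.

The first class contains every discrimination rule compared in [1], combined with any client selection, including the exact Stackelberg optimum. For $t\ge1$, define
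$$N_t=t+\frac{t^2}{h},\qquad \Phi_t=\min\Big\{\lambda_{\min}^2,\frac{\bar\lambda^2}{N_t}\Big\}.$$

## III. Lower Bound and Order-Optimal Strategy for the Server

We first limit how much of the population any admissible scheme can hear, and convert this into a bound on the loss. We then give the matching scheme.

### A. Limits on Participation and Accuracy

A group of clients is *heard* if one of its members is heard.

*Theorem 1:* Partition the clients into $M$ groups. For every admissible scheme there is a distribution of costs such that, for all local losses, the expected number of groups heard is at most
$$T\big(3+\sqrt{2M/h}\big).$$
For a fixed-discount scheme, a single cost vector suffices.

Appendix A contains the proof. Since $T\sqrt{2M/h}\le M/4+2T^2/h$, we obtain
$$M\ge12N_T\quad\Longrightarrow\quad T\big(3+\sqrt{2M/h}\big)\le M/2. \tag{2}$$

*Theorem 2:* Let $M=\lceil12N_T\rceil$, and let $V$ be the sum of all but the $M$ largest of the numbers $q_k\lambda_k$. For every admissible scheme there are costs and quadratic losses satisfying Assumption 1 with
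$$\mathbb E\,\mathcal E(\hat w)\ge\frac1{512\mu}\min\Big\{\lambda_{\min}^2,\frac{V^2}{M}\Big\}.$$
This holds even if every participant uploads its whole dataset without noise.

Appendix B contains the proof.

*Remark 1:* We call the population *large* if $V\ge\bar\lambda/2$. For equal weights and degrees, this means $K\ge2M$. Because $M\le13N_T$, the bound is then $\Omega(\Phi_T/\mu)$, no matter how many further candidates are available.

The scheme of [1] repeats a single contest, and for it a stronger bound holds.

*Proposition 1:* Let $q_k=1/K$ and $K\ge12(1+1/h)$. Suppose that a fixed-discount scheme always invites the same set, chosen deterministically before training. Then some costs and quadratic losses satisfying Assumption 1 give $\mathbb E\,\mathcal E(\hat w)\ge\lambda_{\min}^2/(2\mu)$, whatever the rewards and the number of iterations.

This is also proved in Appendix B.

*Remark 2:* With equal degrees, the non-IID term of [1] is therefore of the right order for their scheme, and no sharper analysis can remove it. For $h=\ln10$, the proposition applies once $K\ge18$.

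### B. Client Rotation

Let $\ell=\max_k\hat s_k$ and fix $a_k=\hat s_k/\ell$, so that $L_k\in[\ell,\ell e^h]$. If the cost estimates are equal, this is the contest without discrimination. Algorithm 1 collects one gradient from each member of a set by retiring the clients who have delivered.

**Algorithm 1: Client Rotation.**

*Input:* a set $S$ of $n$ clients, a model $w$, a reward $R$, and $\varsigma\in[0,1)$.

1. While $|S|\ge2$, invite $S$ and broadcast $w$. For each client with $p_k>\varsigma/n$, keep its upload and delete it from $S$.
2. If one client remains, invite it together with any other client, broadcast $w$, and keep its upload.

*Proposition 2:* Algorithm 1 ends within $t$ iterations whenever $n\le\max\{t,(1-\varsigma)t^2/h\}$. For $\varsigma=1/2$, every kept upload has batchsize at least $R/(4\ell e^h\max\{n,e^h\})$.

Appendix C contains the proof. The idea is that an iteration which retires few clients must raise the lowest remaining cost substantially, and this cannot happen often.

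### C. Order-Optimal Training

We take $\varsigma=1/2$ and a constant reward $R$, and set
$$b=\frac{R}{4\ell e^h\max\{N_T,e^h\}},\qquad \sigma^2=\frac{\psi^2}{b}+\frac{\zeta T^2}{b^2\min_k\epsilon_k^2}.$$
The quantity $\sigma^2$ tends to zero as $R\to\infty$.

*1) Gradient Estimation Within $t$ Iterations:* Let $o$ be a client with $\lambda_o=\lambda_{\min}$, and let $m=\lfloor\max\{t,t^2/(2h)\}\rfloor-1$. If $m\lambda_{\min}^2<\bar\lambda^2$, run Algorithm 1 on $\{o\}$ and return $\hat g=g_o$. Otherwise, draw $k_1,\dots,k_m$ independently with probabilities $q_k\lambda_k/\bar\lambda$. Run Algorithm 1 on $\{o,k_1,\dots,k_m\}$ and return
$$\hat g=g_o+\frac{\bar\lambda}{m}\sum_{i=1}^m\frac{g_{k_i}-g_o}{\lambda_{k_i}}. \tag{3}$$

*2) Model Update:* The model stays frozen during a rotation, so the order in which clients arrive causes no bias. Between rotations, the server takes variance-reduced steps [16].

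**Algorithm 2: FL With Client Rotation.**

1. Set $\eta=1/(40\rho)$, $J=\lceil500\rho/\mu\rceil$, $I=\lfloor T/(4J+2)\rfloor$ and $\tilde w=w^0$.
2. For $i=I-1,\dots,0$:
   - Compute $\hat g$ at $\tilde w$ within $t_i=\lceil T/2^{i+2}\rceil$ iterations, and set $w_0=\tilde w$.
   - For $j=0,\dots,J-1$, draw $k$ with probability $q_k$. Obtain $g_k(w_j)$ and $g_k(\tilde w)$ by two calls of Algorithm 1 on $\{k\}$. Let $w_{j+1}$ be the projection onto $\mathcal W$ of $w_j-\eta\,(g_k(w_j)-g_k(\tilde w)+\hat g)$.
   - Replace $\tilde w$ by $\frac1J\sum_{j<J}w_j$.
3. Return $\hat w=\tilde w$.

This scheme has fixed discounts and is never told the costs, so it belongs to both classes. Each client uploads at most once per iteration, and the noise policy of [1] is unchanged.

*Theorem 3:* Under Assumptions 1 and 2, Algorithm 2 uses at most $T$ iterations and, for all costs in the public ranges,
$$\mathbb E\,\mathcal E(\hat w)\le5^{-I}\mathcal E(w^0)+\frac{2880\,\Phi_T+9\sigma^2}{\mu}.$$

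Appendix D contains the proof. We have not optimized the constants.

*Remark 3:* In a large population, Theorems 2 and 3 match once the exponential and noise terms fall below $\Phi_T/\mu$. The remaining factor is independent of $K$, $d$, $h$, $\rho/\mu$ and the degrees. The instances of Theorem 2 satisfy Assumption 2 on the ball $\|w\|\le\lambda_{\min}/\mu$ when $w^0=0$ and $C\ge2\max_k\lambda_k$.

*Remark 4:* In this regime, the two branches of $\Phi_T$ show when favoring low non-IID degrees is enough. While $N_T\le(\bar\lambda/\lambda_{\min})^2$, no admissible scheme improves on the best single client by more than a constant. For much larger $N_T$, the optimum is attained by (3), which samples clients with *higher* degrees more often.

### D. Number of Iterations for Full Participation

*Theorem 4:* Fix $h>0$ and $\gamma\in(0,1)$, and let $K\to\infty$.

1. If $T\le(1-\gamma)\sqrt{Kh/2}$, then for every admissible scheme, some costs leave at least $(\gamma-o(1))K$ clients unheard in expectation.
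2. There is an adaptive-discount scheme that hears all clients within $(1+\gamma)\sqrt{Kh/2}$ iterations with probability $1-o(1)$, uniformly over the costs.

Appendix E contains the proof. Without randomization, Proposition 2 with $\varsigma=0$ gives $\lceil\sqrt{Kh}\,\rceil$ iterations, which is asymptotically within a factor $\sqrt2$.

## IV. Discussion on the Scope of the Bounds

The lower bounds also cover contests that place weights inside the ratio, as in [6]. If client $k$ receives $a_ka_k'B_kR/\sum_ja_j'B_j$, then using $a_k'B_k$ as its strategy gives the shares (1) with $L_k=s_k/(a_ka_k')$. The proofs apply whenever the weights obey the same restrictions as the discounts.

Some restriction like Definition 1 is necessary. A server that knows the costs exactly and sets $a_k\propto s_k$ hears everyone at once. Theorem 1 shows that this is fragile: working from estimates, a server with $T\le K/6$ can guarantee to hear everyone only if $h\le8T^2/K$. Posted prices, and random discounts combined with exact cost knowledge, also lie outside our bounds.

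A population condition is necessary as well. If $K\le N_T/3$, one rotation reaches every client. When $\rho=\mu$, one exact gradient determines $w^*$, so no non-IID floor remains.

Our optimality claim concerns only the non-IID term. We do not optimize the payment or the noise term, and we do not model clients who plan across iterations.

## V. Related Work

*Tullock Contests:* Proportional rewards appear in crowdsensing [3], in FL [4], and in FL with DP [1], [5], [6]. It is known that small cost differences concentrate a single contest among few players. Arnosti and Weinberg [8] quantify this for Bitcoin mining, and the fixed-discount case of Theorem 1 rests on the same effect. Optimal biases for one contest with known costs are studied in [9], [10], and Tullock procurement in [19]. We know of no earlier bound on the participation achievable by an adaptive sequence of contests.

*Participation Bias in FL:* The closest work on incentives is by Luo et al. [11]. They observe that paying a fixed subset biases the model, and they obtain an $O(1/T)$ guarantee by pricing participation probabilities under complete information. Xu et al. [12] trade a non-vanishing selection bias against privacy compensation. Morishita [13] gives a lower bound for misspecified inverse-probability weights. Our lower bound allows every estimator, and its participation constraint comes from the equilibrium itself.

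*Statistical and Optimization Tools:* Appendix B uses a standard random-sign argument of Assouad type [14]. Estimator (3) is Hansen–Hurwitz sampling [15] with a control variate. The inner loop of Algorithm 2 and its analysis follow SVRG [16] with growing batches [17], [18].

## VI. Conclusion

For both classes of servers, $T$ Tullock contests in a large population are worth about $T+T^2/h$ freely sampled clients. The non-IID term of [1] can accordingly be reduced to order $\Phi_T/\mu$ by client rotation, and no admissible scheme reduces it further. It remains open whether the same rate holds when clients plan ahead or report their costs strategically.

## Appendix A: Proof of Theorem 1

Let $G_1,\dots,G_M$ be the groups.

*Fixed discounts.* Put $\Delta=h/M$. For $k\in G_j$, choose $u_k\in[0,h)$ so that $\ln L_k\in j\Delta+h\mathbb Z$. The values $\ln L_k$ of clients in different groups then differ by at least $\Delta$.

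Suppose that $r\ge2$ groups participate in an iteration. Take one participant from each, and number them $0,\dots,r-1$ by decreasing $L_k$. Participant $i$ has $L_kY<e^{-i\Delta}$. By (1), concavity, and $1-e^{-x}\ge x/(1+x)$,
$$1>\sum_{i=0}^{r-1}(1-e^{-i\Delta})\ge\frac r2\big(1-e^{-(r-1)\Delta}\big)\ge\frac{r(r-1)\Delta}{2+2(r-1)\Delta}.$$
Hence $(r-1)(r-2)<2/\Delta$, so $r<2+\sqrt{2M/h}$. Summing over the iterations gives the claim.

*Adaptive discounts.* Draw $U_1,\dots,U_M$ independently and uniformly from $[0,h]$, and set $u_k=U_j$ for $k\in G_j$. Fix an iteration. Let $Y_{-j}$ be the conversion rate of $\mathcal N\setminus G_j$, taken to be $0$ if that set has fewer than two clients. For a participating group $j$, define
$$c_j=1-Y_{-j}\min_{k\in\mathcal N\cap G_j}L_k .$$
This is the margin by which the group undercuts its entry threshold. Since $Y_{-j}\le Y$, we have $c_j\in(0,1]$. Fix $\vartheta\in(0,1)$.

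*Step 1: Few groups have large margins.* We claim that
$$\sum_{j\text{ participating}}\min\{c_j/\vartheta,1\}\le2+1/\vartheta. \tag{4}$$
This is clear if at most two groups participate, so suppose that $r\ge3$ do. Let $P_j$ be the total share of group $j$. Let $A$ be the set of participants outside $G_j$, so $|A|\ge r-1$. Applying (1) with and without $G_j$ gives
$$Y\sum_{k\in A}L_k=|A|-1+P_j,\qquad Y_{-j}\sum_{k\in A}L_k\ge|A|-1.$$
Thus $Y_{-j}/Y\ge1-P_j/(r-2)\ge0$. Also $Y\min_{k\in\mathcal N\cap G_j}L_k\ge1-P_j$. Multiplying these gives $c_j\le P_j(r-1)/(r-2)$.

The margins therefore sum to at most $(r-1)/(r-2)$, and the smallest $r-2$ of them sum to at most $(r-1)/r<1$. Bounding each of the other two terms of (4) by $1$ proves the claim.

*Step 2: A small margin at first entry is unlikely.* Fix $j$. Condition on the other $U_i$ and on all random seeds of the server and the clients. Consider the values of $U_j$ for which $G_j$ is unheard before the present iteration. They all produce the same history. Indeed, by induction the server announces the same contests, and each earlier equilibrium equals the one without $G_j$.

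For these values the present contest is also the same. So whenever the group enters, $c_j=1-\chi e^{U_j}$, where $\chi\ge0$ does not depend on $U_j$. If $\chi=0$, then $c_j=1$. Otherwise the substitution $c=1-\chi e^u$ has $|du|=dc/(1-c)$. In both cases,
$$\mathbb E\big[\mathbf 1\{G_j\text{ first heard now}\}(1-c_j/\vartheta)_+\big]\le\frac1h\int_0^\vartheta\frac{1-c/\vartheta}{1-c}\,dc\le\frac{\vartheta}{2h(1-\vartheta)}. \tag{5}$$

*Step 3: Combining.* We have $\min\{c/\vartheta,1\}+(1-c/\vartheta)_+=1$. By (4) and (5), the expected number of groups first heard in this iteration is at most
$$2+\frac1\vartheta+\frac{M\vartheta}{2h(1-\vartheta)}.$$
For $\vartheta=1/(1+\sqrt{M/(2h)})$, this equals $3+\sqrt{2M/h}$. Summing over the iterations completes the proof. ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

Fix a unit vector $\mathbf e$. Given scalars $\theta_k$, let $F_k(w)=\|\mu w-\theta_k\mathbf e\|^2/(2\mu)$ and $\bar\theta=\sum_kq_k\theta_k$. Then
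$$\mathcal E(w)=\frac{\|\mu w-\bar\theta\mathbf e\|^2}{2\mu},$$
and Assumption 1 holds if $|\theta_k-\bar\theta|\le\lambda_k$ for all $k$.

*Proof of Theorem 2.* We may assume $V>0$. Number the clients by decreasing $q_k\lambda_k$, and let $G_j=\{j,j+M,j+2M,\dots\}$ for $j=1,\dots,M$. Each term in a block of $M$ consecutive clients is at least the average of the next block, padded with zeros if necessary. Hence
$$W_j:=\sum_{k\in G_j}q_k\lambda_k\ge V/M.$$

Let $Q=\min\{\lambda_{\min}^2,V^2/M\}$ and $\omega=\frac18\sqrt{Q/M}$. Draw the costs as in Theorem 1. Independently, draw uniform signs $z_1,\dots,z_M$ and set
$$\theta_k=z_j\lambda_k\omega/W_j\qquad(k\in G_j).$$
Then $|\theta_k|\le\lambda_k/8$ and $\bar\theta=\omega\sum_jz_j$. Call the signs *valid* if $|\bar\theta|\le D:=7\lambda_{\min}/8$. Valid signs satisfy Assumption 1.

Let $\hat\theta$ be the point of $[-D,D]$ nearest to $\mu\langle\hat w,\mathbf e\rangle$. For fixed costs and seeds, changing the signs of unheard groups leaves the run unchanged. These signs are therefore independent and uniform given the costs, the seeds, the heard groups and their signs. Theorem 1 does not require Assumption 1, so by (2) at least $M/2$ groups are unheard in expectation. It follows that
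$$\mathbb E(\hat\theta-\bar\theta)^2\ge\omega^2M/2.$$

For invalid signs, $(\hat\theta-\bar\theta)^2\le4\bar\theta^2\le4\bar\theta^4/D^2$. We have $\mathbb E\bar\theta^4\le3\omega^4M^2$ and $\omega^2M\le D^2/49$. So invalid signs contribute at most $\frac{12}{49}\omega^2M$ to the expectation, and valid signs contribute at least $\omega^2M/4=Q/256$.

For valid signs, $\mathcal E(\hat w)\ge(\hat\theta-\bar\theta)^2/(2\mu)$. Some costs and valid signs thus give expected excess loss at least $Q/(512\mu)$. ∎

*Proof of Proposition 1.* Apply Theorem 1 and (2) to the first iteration, with singleton groups. This gives costs under which only $n\le K/2$ clients participate. The participants are the same in every iteration and do not depend on the losses.

Give the participants $\theta_k=0$, and give all others $\theta_k=z\lambda_{\min}K/(K-n)$, where $z=\pm1$. Then $\bar\theta=z\lambda_{\min}$ and $|\theta_k-\bar\theta|\le\lambda_{\min}$ for every $k$. The law of $\hat w$ does not depend on $z$, so the expected excess loss averaged over $z$ is at least $\lambda_{\min}^2/(2\mu)$. ∎

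## Appendix C: Proof of Proposition 2

Suppose that a client remains after $t$ iterations. All $t$ iterations then belong to step 1. Let $n_i$ be the number of clients retired in iteration $i$, and let $Y_i$ be its conversion rate. The largest share is at least $1/n$, so $n_i\ge1$ and $n>t$.

Let $\ell_i$ be the smallest $L_k$ remaining before iteration $i$. A client that is not retired has $L_kY_i\ge1-\varsigma/n$, so $\ell_{i+1}Y_i\ge1-\varsigma/n$. Each retired client therefore satisfies
$$p_k-\frac\varsigma n\le1-\frac\varsigma n-\ell_iY_i\le\Big(1-\frac\varsigma n\Big)\Big(1-\frac{\ell_i}{\ell_{i+1}}\Big)\le\ln\frac{\ell_{i+1}}{\ell_i}.$$
The sum of $p_k-\varsigma/n$ over the retired clients is at least its sum over all invited clients, which is at least $1-\varsigma$. Hence $(1-\varsigma)/n_i\le\ln(\ell_{i+1}/\ell_i)$. Telescoping gives $\sum_{i\le t}1/n_i\le h/(1-\varsigma)$. By Cauchy–Schwarz,
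$$t^2\le\sum_{i\le t}n_i\cdot\sum_{i\le t}\frac1{n_i}<\frac{nh}{1-\varsigma}.$$
So $n>\max\{t,(1-\varsigma)t^2/h\}$, which proves the first claim.

At least two clients are invited, so (1) gives $Y\ge1/(2\ell e^h)$. For $\varsigma=1/2$, a kept upload has share above $1/(2n)$ in step 1. In step 2, with partner $k'$, its share is $L_{k'}/(L_k+L_{k'})\ge1/(2e^h)$. The second claim follows from $B_k=p_kRY$. ∎

## Appendix D: Proof of Theorem 3

*Step 1: Gradient estimation.* By Proposition 2, an estimate with parameter $t\le T$ takes at most $t$ iterations. Every call of Algorithm 1 has $n\le N_T$, so every kept upload has variance at most $\sigma^2$. We show that, given $\tilde w$,
$$\mathbb E\|\hat g-\nabla F(\tilde w)\|^2\le36\Phi_t+6\sigma^2. \tag{6}$$
Note that $N_t<3(m+2)$. If $m\lambda_{\min}^2<\bar\lambda^2$, then $N_t\lambda_{\min}^2<9\bar\lambda^2$. The error of $g_o$ is then at most $\lambda_{\min}^2+\sigma^2\le9\Phi_t+\sigma^2$.

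Otherwise $m\ge1$ and $\bar\lambda^2/m\le9\Phi_t$. The vectors $\bar\lambda(\nabla F_{k_i}-\nabla F_o)/\lambda_{k_i}$ are independent, with mean $\nabla F-\nabla F_o$ and norm at most $2\bar\lambda$. With exact gradients, (3) thus has mean squared error at most $4\bar\lambda^2/m\le36\Phi_t$.

Let $Z=\frac1m\sum_i\bar\lambda/\lambda_{k_i}$. Then $\mathbb EZ=1$ and $\operatorname{Var}Z\le\bar\lambda^2/(m\lambda_{\min}^2)\le1$. Given the sample, the contests are deterministic and the upload noise in (3) has mean zero. By Minkowski's inequality, its second moment is at most $(|1-Z|+Z)^2\sigma^2$. This has expectation at most $(2+4\operatorname{Var}Z)\sigma^2\le6\sigma^2$, which proves (6).

*Step 2: One pass of the outer loop.* Condition on $\tilde w$ and on $\beta=\hat g-\nabla F(\tilde w)$. Smoothness and convexity of the $F_k$ give, for every $w$,
$$\sum_kq_k\|\nabla F_k(w)-\nabla F_k(w^*)\|^2\le2\rho\,\mathcal E(w).$$
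Let $v=\nabla F_k(w_j)-\nabla F_k(\tilde w)+\nabla F(\tilde w)$ and $X=\nabla F_k(\tilde w)-\nabla F_k(w^*)$. Then $v=\nabla F_k(w_j)-\nabla F_k(w^*)-(X-\mathbb EX)$. Given $w_j$, it follows that
$$\mathbb E\|v\|^2\le4\rho\big(\mathcal E(w_j)+\mathcal E(\tilde w)\big).$$
The update direction is $v+\beta$ plus two centered, uncorrelated noises. Its mean is $\nabla F(w_j)+\beta$, and its second moment is at most $8\rho(\mathcal E(w_j)+\mathcal E(\tilde w))+2\|\beta\|^2+2\sigma^2$. Strong convexity and Young's inequality give
$$\langle\nabla F(w_j)+\beta,\,w_j-w^*\rangle\ge\mathcal E(w_j)-\frac{\|\beta\|^2}{2\mu}.$$
Projection does not increase the distance to $w^*$. With $\eta=1/(40\rho)$, we get
$$\mathbb E\|w_{j+1}-w^*\|^2\le\|w_j-w^*\|^2-\frac{9\eta}5\mathcal E(w_j)+\frac\eta5\mathcal E(\tilde w)+\frac{21\eta}{20\mu}\big(\|\beta\|^2+\sigma^2\big).$$
Sum over $j<J$, and use $\|\tilde w-w^*\|^2\le2\mathcal E(\tilde w)/\mu$ and $2/(\mu\eta J)\le4/25$. By convexity, the new average $\tilde w^+$ satisfies
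$$\mathbb E\,\mathcal E(\tilde w^+)\le\frac15\mathcal E(\tilde w)+\frac{\|\beta\|^2+\sigma^2}{\mu}. \tag{7}$$

*Step 3: All passes.* The number of iterations is at most $\sum_i(t_i+2J)\le T/2+I(2J+1)\le T$. Since $N_{t_i}\ge4^{-i-2}N_T$, we have $\Phi_{t_i}\le4^{i+2}\Phi_T$. Pass $i$ is followed by $i$ further passes, so (6) and (7) give
$$\mathbb E\,\mathcal E(\hat w)\le5^{-I}\mathcal E(w^0)+\frac1\mu\sum_{i\ge0}5^{-i}\big(576\cdot4^i\,\Phi_T+7\sigma^2\big).$$
Summing the two geometric series proves the theorem. ∎

## Appendix E: Proof of Theorem 4

Part 1 follows from Theorem 1 with singleton groups, because $T\sqrt{2K/h}\le(1-\gamma)K$ and $3T=o(K)$.

For part 2, fix $\Delta\in(0,1)$. Implied constants below depend only on $h$ and $\Delta$. Draw independent $\xi_k$ with the symmetric triangular density on $[0,\Delta]$. Set $a_k=e^{-\xi_k}\hat s_k/\ell$, and run Algorithm 1 on all clients with $\varsigma=0$.

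Let $y_k=\ln(L_k/\ell)=u_k+\xi_k\in[0,h+\Delta]$, and let $f$ be the average of the densities of the $y_k$. It is bounded and Lipschitz, uniformly over the costs. Define
$$x(y)=\sqrt{\frac{2}{K(f(y)+\Delta)}}=O(K^{-1/2}).$$

With probability $1-o(1)$, for all $y\in[0,h+\Delta]$ and $z\in[0,x(y)]$,
$$\#\{k:y_k\in[y,y+z]\}\le Kf(y)z+K^{1/3}. \tag{8}$$
To see this, round the endpoints outward to multiples of $1/K$. There are $O(K^2)$ rounded intervals, and the count in each has mean at most $Kf(y)z+O(1)=O(\sqrt K)$. By Bernstein's inequality, a count exceeds its mean by $K^{1/3}/2$ with probability $\exp(-\Omega(K^{1/6}))$. A union bound gives (8).

Integrating (8) over $z$ shows that, for large $K$ and all such $y$,
$$\sum_{k:\,y_k\ge y}\big(y+x(y)-y_k\big)_+\le\frac{f(y)}{f(y)+\Delta}+O(K^{-1/6})<1. \tag{9}$$

Suppose that a client remains after $t$ iterations. Put $z_0=0$ and $z_i=-\ln(\ell Y_i)$. Every client remaining after iteration $i$ has $y_k\ge z_i$, so $z_i\le h+\Delta$ for $i\le t$. In iteration $i$, the shares satisfy $p_k=(1-e^{y_k-z_i})_+\le(z_i-y_k)_+$ and sum to one. Inductively, (9) forces $z_i>z_{i-1}+x(z_{i-1})$.

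On each interval $[z_{i-1},z_{i-1}+x(z_{i-1})]$, the function $x$ varies by a factor $1+o(1)$. These intervals are disjoint and lie in $[0,h+\Delta]$. Using Cauchy–Schwarz for the second inequality,
$$(1-o(1))\,t\le\int_0^{h+\Delta}\frac{dy}{x(y)}\le\sqrt{\frac K2(h+\Delta)\big(1+\Delta(h+\Delta)\big)}.$$
Choosing $\Delta$ small enough in terms of $h$ and $\gamma$ completes the proof. ∎
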